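# Learning-based predictive control for linear systems: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the main theorem of Terzi, Fagiano, Farina and Scattolini on robust Model Predictive Control (MPC) with learned multi-step predictors. The setting is theirs: bounded disturbances, weights satisfying their matrix conditions, and an initially feasible problem. Convexity of the design sets, implicit in their construction, is stated explicitly.

Convergence follows from one first-order optimality condition, used in two directions. The first shows that the optimal plan evolves as a stable linear system with vanishing input. The second bounds the error of the artificial reference. The argument holds for every positive offset weight, whereas the original theorem asks for a sufficiently large one. An example shows that convexity of the tube cannot be omitted.

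## 1 Introduction

Two standard devices in constrained predictive control are tubes [2, 3], which absorb bounded disturbances, and artificial references [4], which preserve feasibility when the goal changes or is unreachable. The controller of [1] combines them with a cost built from independently learned $p$-steps-ahead predictors. Its main result, [1, Theorem 2], asserts recursive feasibility, constraint satisfaction, and convergence to the admissible set-point nearest to the goal.

Convergence is the delicate part. The guaranteed cost decrease involves only the first nominal input and output. Moreover, the nominal state is re-optimized at every step, so its successive values need not form a trajectory of the model. The proof in [1] shows that the first-stage terms vanish. It then excludes wrong steady states by constructing a cheaper trajectory, for a large offset weight. It does not show that the optimal plans settle to a steady state.

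Later analyses treat related controllers whose initial predicted state is fixed. For stage costs that are positive definite in the state, [6, Lemma 2], following [5], bounds the error of the artificial reference by the stage cost; see also [7]. That proof is by contradiction, with a new trajectory and two small constants. The closest work for input-output costs is [8]. It splits the analysis into three cases and uses controllability, observability, strong convexity in the reference, and a second Lyapunov function. Both [6] and [8] obtain exponential stability, which is claimed neither in [1] nor here.

In this paper the theorem of [1] is proved directly, with convex design sets and any positive offset weight. Optimality is tested in two directions:

- *Towards the shifted previous plan.* This shows that re-optimization changes the whole plan by a vanishing amount. Since the shift is a stable linear map, the tracking cost tends to zero.
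- *Towards the best set-point, with the initial nominal state fixed.* This bounds the error of the reference by a multiple of the square root of the tracking cost.

No observability or controllability property, case distinction, or argument by contradiction is needed.

The ingredients have precedents. The feasibility argument is the usual one [1, 2, 3], and the decrease inequality (14) is from [1]; both are proved again below. Regarding the shift as an autonomous linear system goes back to [9], and deducing convergence from a stable system with vanishing input is familiar from [10]. Bounding the change of an optimizer by the decrease of its cost is standard for command governors [11]. As I recall it, the analysis of the extended command governor [12] combines that bound with stable auxiliary dynamics, which makes it the nearest precedent for the first direction. The contribution here is to apply these ideas to the entire tube-MPC plan, in the seminorm defined by its cost, and to finish with a single derivative.

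Section 2 describes the models, and Section 3 the controller and the theorem. Section 4 contains the example and Section 5 concludes. The proof is in the Appendix.

### Notation

The letter $k$ denotes time and $p$ the prediction step. Parentheses $(a,b,\dots)$ stack their entries in a column. For $M\ge0$, $\|v\|_M=\sqrt{v^TMv}$ is a seminorm. The Minkowski sum is $\oplus$, and $\mathcal B_\epsilon$ is the Euclidean ball of radius $\epsilon$ about the origin of $\mathbb R^3$. The symbol $\mathbb Z$ always denotes the output constraint set.

## 2 Problem formulation: the learned models

The learning phase of [1] delivers a single-input, single-output model

$$X(k+1)=AX(k)+B_1u(k)+M_1w(k),\qquad z(k)=CX(k),\qquad y(k)=z(k)+d(k).\tag{1}$$

It also delivers a gain estimate $\hat\mu\neq0$ and, for $p=0,\dots,\bar p$, a predictor $C_pX(k)+D_p\,(u(k),\dots,u(k+\bar p))$ of $z(k+p)$. The predictors need not agree with the iterates of (1). The aim is to bring $z$ close to a constant $z_{\rm goal}$ while enforcing

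$$u(k)\in\mathbb U,\qquad z(k)\in\mathbb Z\qquad\text{for all }k\ge0.\tag{2}$$

**Assumption 1** (Models and signals)

- The plant obeys (1) with $w(k)\in\mathbb W=[-\bar w,\bar w]$ and $d(k)\in\mathbb D=[-\bar d,\bar d]$. The set $\mathbb U$ is compact.
- $C_0=C$, $D_0=0$, and the last entry of every row vector $D_p$ is zero.
- A vector $N$ and a scalar $\eta$ satisfy

$$N=AN+B_1\hat\mu^{-1}+M_1\eta,\qquad CN=1.\tag{3}$$

The first item is the premise of the control design in [1]. The other two hold there by construction, with $\eta=\eta_{zw}$. Nothing else about the learning phase is used.

## 3 Robust tracking MPC based on the learned models

This section restates the controller of [1, Section 4].

### 3.1 Observer and control law

The decision variables are a nominal state $\bar X_0$, nominal inputs $\bar u_0,\dots,\bar u_{\bar p}$, and an artificial reference $r$, called $z_{\rm ref}$ in [1]. They generate the prediction

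$$\bar X_{p+1}=A\bar X_p+B_1\bar u_p+M_1\eta r.\tag{4}$$

Let $\bar X(k),\bar u(k),r(k)$ be the optimal $\bar X_0,\bar u_0,r$ at time $k$, and let $\bar z(k)=C\bar X(k)$. The input and the state estimate are given by

$$\begin{aligned}u(k)&=\bar u(k)+K(\hat X(k)-\bar X(k)),\\ \hat X(k+1)&=A\hat X(k)+B_1u(k)+M_1\eta r(k)+L(y(k)-C\hat X(k)).\end{aligned}\tag{5}$$

### 3.2 The cost function

Introduce the deviations from the steady state associated with $r$:

$$x_p=\bar X_p-Nr,\qquad v_p=\bar u_p-\hat\mu^{-1}r,\qquad V=(v_0,\dots,v_{\bar p}),\qquad \xi=(x_0,V).$$

The pair $(\xi,r)$ is an invertible linear function of the decision variables. By (3) and (4),

$$x_{p+1}=Ax_p+B_1v_p.\tag{6}$$

In these coordinates the cost of [1] is

$$J(\xi,r)=\|\xi\|_G^2+\sigma(r-z_{\rm goal})^2,\tag{7}$$

where the symmetric matrix $G$ is defined by the tracking cost

$$\|\xi\|_G^2=\sum_{p=0}^{\bar p}\Big(Q_p(C_px_0+D_pV)^2+R_pv_p^2\Big)+\|x_{\bar p+1}\|_P^2.\tag{8}$$

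The weights are tuned through the matrices $\Psi,\bar\Psi$ of [1], which act as

$$\begin{aligned}\Psi\xi&=\big(C_px_1+D_p\,(v_1,\dots,v_{\bar p},0)\big)_{p=0,\dots,\bar p},\\ \bar\Psi\xi&=\big(C_1x_0+D_1V,\ \dots,\ C_{\bar p}x_0+D_{\bar p}V,\ x_{\bar p+1},\ V\big).\end{aligned}$$

For a further weight $T_N$, set

$$\begin{gathered}\mathcal Q={\rm diag}(Q_0,\dots,Q_{\bar p}),\qquad\bar{\mathcal Q}={\rm diag}(Q_1,\dots,Q_{\bar p},T_N,\mathcal R),\\ \mathcal R={\rm diag}(R_0/2,\ R_1-R_0,\ \dots,\ R_{\bar p}-R_{\bar p-1}).\end{gathered}$$

**Assumption 2** (Gains and weights) The matrices $A_K=A+B_1K$ and $A-LC$ are Schur stable, the matrices $\mathcal Q,\mathcal R,T_N,P$ are positive definite, and

$$A_K^TPA_K+K^TR_{\bar p}K=P-T_N,\qquad\Psi^T\mathcal Q\Psi\le\bar\Psi^T\bar{\mathcal Q}\bar\Psi.\tag{9}$$

In particular $G\ge0$, but $G$ may be singular.

### 3.3 The tightened constraints

Let $\bar{\mathbb U},\bar{\mathbb Z}$ be the tightened input and output sets, and let $\mathbb Y=\bar{\mathbb Z}\times\bar{\mathbb U}\times\mathbb W$.

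**Assumption 3** (Design sets) The error sets $\hat{\mathbb E},\bar{\mathbb E}$ satisfy $X(0)-\hat X(0)\in\hat{\mathbb E}$ and are robustly invariant:

$$(A-LC)\hat{\mathbb E}\oplus2M_1\mathbb W\oplus L\mathbb D\subseteq\hat{\mathbb E},\qquad A_K\bar{\mathbb E}\oplus LC\hat{\mathbb E}\oplus L\mathbb D\subseteq\bar{\mathbb E}.\tag{10}$$

For some $\epsilon>0$ and a set $\mathbb Y_\epsilon$,

$$\bar{\mathbb U}\oplus K\bar{\mathbb E}\subseteq\mathbb U,\qquad\bar{\mathbb Z}\oplus C(\bar{\mathbb E}\oplus\hat{\mathbb E})\subseteq\mathbb Z,\qquad\mathbb Y_\epsilon\oplus\mathcal B_\epsilon\subseteq\mathbb Y.\tag{11}$$

The sets $\bar{\mathbb U},\bar{\mathbb Z}$ are closed intervals, and $\bar{\mathbb E},\mathbb Y_\epsilon$ are compact and convex.

**Remark 1** The last sentence spells out properties that are partly implicit in [1]. There the tube is the minimal robust invariant set where possible, and the terminal set is a polytope computed as in [13]. Section 4 shows that the theorem fails if $\bar{\mathbb E}$ may be an arbitrary compact invariant set.

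The terminal set $\mathbb O_\epsilon$ is defined through the auxiliary law $\bar u=\hat\mu^{-1}r+K(\bar X-Nr)$. It consists of the pairs $(\bar X,r)$ from which (4), under this law, keeps $(C\bar X,\bar u,\eta r)$ in $\mathbb Y$ at all steps, with limit in $\mathbb Y_\epsilon$.

With $h=(1,\hat\mu^{-1},\eta)$, the admissible set-points form the compact interval

$$\mathbb I=\{r:\ hr\in\mathbb Y_\epsilon\}.$$

Its point nearest to $z_{\rm goal}$ is denoted $r^*$. This is $z_{\rm goal}^{\rm FEASIBLE}$ in [1].

### 3.4 The online problem and the theorem

At time $k$ the controller minimizes $J$ subject to (4) and

$$\hat X(k)-\bar X_0\in\bar{\mathbb E},\tag{12a}$$

$$(C\bar X_p,\bar u_p,\eta r)\in\mathbb Y\quad(p=0,\dots,\bar p),\qquad(\bar X_{\bar p+1},r)\in\mathbb O_\epsilon.\tag{12b}$$

Any minimizer $(\xi(k),r(k))$ may be selected. The optimal value is denoted $J^*(k)$.

**Theorem 1** *Let Assumptions 1–3 hold, let $\sigma>0$, and suppose that (12) is feasible at $k=0$. Then:*

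1. *the problem is feasible and has a minimizer at every $k\ge0$, and (2) holds;*
2. $\bar z(k)\to r^*$ *as* $k\to\infty$;
3. ${\rm dist}\big(z(k),\,r^*\oplus C(\bar{\mathbb E}\oplus\hat{\mathbb E})\big)\to0$ *as* $k\to\infty$.

The proof is given in the Appendix.

**Remark 2** The constraints do not involve $z_{\rm goal}$. Claim 1 therefore survives arbitrary changes of the goal, and claims 2 and 3 apply whenever the goal is eventually constant.

## 4 An example with a non-convex tube

The following design meets every hypothesis except convexity of $\bar{\mathbb E}$, and it violates claim 2 for arbitrarily large $\sigma$.

Take $z(k+1)=u(k-1)+w(k)$ with state $X(k)=(z(k),z(k-1),u(k-1))$, so that $\hat\mu=1$, $N=(1,1,1)$ and $\eta=0$. Use $\bar p=2$, the exact predictors, $L=0$ and $K=[\,0\ \ \tfrac12\ \ 0\,]$. Then $A$ is nilpotent and $A_K(a,b,c)=(c,a,b/2)$.

Let $Q_p=1$, $R_p=p+1$ and $T_N=I$, and let $P$ solve the equation in (9). The inequality in (9) holds because $(Cx_3)^2\le x_3^Tx_3$. Choose

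$$\begin{gathered}\bar w=\bar d=\epsilon=1,\qquad\mathbb U=\mathbb Z=[-20,20],\qquad\bar{\mathbb U}=\bar{\mathbb Z}=[-10,10],\\ \mathbb Y_\epsilon=[-9,9]^2\times\{0\},\qquad\hat{\mathbb E}=[-2,2]^2\times\{0\},\\ \bar{\mathbb E}=\{0\}\cup\bigcup_{j\ge0}2^{-j}\{(4,8,3),(3,4,4),(4,3,2)\}.\end{gathered}$$

The set $\bar{\mathbb E}$ is the closure of an orbit of $A_K$, and (10) and (11) hold.

Let $\sigma\ge1$, $z_{\rm goal}=-1/\sigma$, $w=d=0$ and $X(0)=\hat X(0)=(4,4,4)$. By (12a), the first or the third entry of $\bar X_0$ equals some $m\ge1$. These entries are the predicted outputs for $p=0$ and $p=1$, so every feasible point has

$$J\ \ge\ \min_r\big[(m-r)^2+\sigma(r+1/\sigma)^2\big]=\frac{\sigma}{1+\sigma}\Big(m+\frac1\sigma\Big)^2\ \ge\ 1+\frac1\sigma.$$

The feasible point $\bar X_0=(0,-4,1)$, $\bar u_p=0$, $r=0$ attains this bound, so it is one of the minimizers. It gives $u=4$, which leaves $X$ and $\hat X$ unchanged. Selecting it at every step yields $\bar z(k)=0$ forever, although $r^*=-1/\sigma$.

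## 5 Conclusions

With convex design sets and the original conditions (9) on the tracking weights, the guarantees of [1] follow from stability of the shift and first-order optimality. The learned predictors enter only through inequality (14). The offset weight needs no lower bound other than zero.

## Appendix

*Proof of Theorem 1.* The argument has four steps:

- properties of the shift;
- recursive feasibility and constraint satisfaction;
- convergence of the tracking cost;
- convergence of the reference.

*The shift.* Given $\xi$, continue (6) for all $p$ by setting $v_p=Kx_p$ for $p>\bar p$. This is the auxiliary law. Define the linear map $S$ by $S\xi=(x_1,v_1,\dots,v_{\bar p+1})$. Then

$$S^p\xi=(x_p,v_p,\dots,v_{p+\bar p}),$$

which tends to zero because $A_K$ is Schur stable. Hence $S$ is Schur stable.

Since $(C\bar X_p,\bar u_p,\eta r)=hr+(Cx_p,v_p,0)$ tends to $hr$, constraint (12b) is equivalent to

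$$r\in\mathbb I,\qquad hr+(Cx_p,v_p,0)\in\mathbb Y\quad\text{for all }p\ge0.\tag{13}$$

The feasible set is therefore closed and convex. It is bounded because $\bar{\mathbb E}$, $\bar{\mathbb U}$ and $\mathbb I$ are, so a minimizer exists whenever it is nonempty.

Put $c=\sum_{p=1}^{\bar p}R_{p-1}v_p^2+x_{\bar p+1}^T(P-T_N)x_{\bar p+1}$. From (8),

$$\|\xi\|_G^2=Q_0(Cx_0)^2+\tfrac12R_0v_0^2+\|\bar\Psi\xi\|_{\bar{\mathcal Q}}^2+c,\qquad\|S\xi\|_G^2=\|\Psi\xi\|_{\mathcal Q}^2+c.$$

The first identity is a regrouping of terms. The second uses the equation in (9) and the zero last entry of each $D_p$. The inequality in (9) now gives

$$\|S\xi\|_G^2+Q_0(Cx_0)^2+\tfrac12R_0v_0^2\le\|\xi\|_G^2.\tag{14}$$

*Recursive feasibility and constraint satisfaction.* Write $\hat e=X-\hat X$ and $\bar e=\hat X-\bar X$. Suppose that the problem is feasible at time $k$ and that $\hat e(k)\in\hat{\mathbb E}$, as is true for $k=0$. Then $\bar e(k)\in\bar{\mathbb E}$ and $\eta r(k)\in\mathbb W$. Let $\bar X_1$ be the next state of the optimal plan. By (1), (4), (5) and (10),

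$$\begin{aligned}\hat e(k+1)&=(A-LC)\hat e(k)+M_1(w(k)-\eta r(k))-Ld(k)\in\hat{\mathbb E},\\ \hat X(k+1)-\bar X_1&=A_K\bar e(k)+LC\hat e(k)+Ld(k)\in\bar{\mathbb E}.\end{aligned}$$

Thus $(S\xi(k),r(k))$ satisfies (12a) at time $k+1$. It also satisfies (13), which is preserved by the shift. This completes the induction. By (11),

$$u(k)=\bar u(k)+K\bar e(k)\in\mathbb U,\qquad z(k)=\bar z(k)+C(\bar e(k)+\hat e(k))\in\mathbb Z,\tag{15}$$

and claim 1 is proved.

*Convergence of the tracking cost.* If $(\xi(k)+t\delta,\,r(k)+t\rho)$ is feasible at time $k$ for all small $t\ge0$, then the derivative of its cost at $t=0$ is nonnegative:

$$\delta^TG\xi(k)+\sigma\rho\,(r(k)-z_{\rm goal})\ge0.\tag{16}$$

By convexity, this applies at time $k+1$ to the direction pointing to $(S\xi(k),r(k))$. When $J(S\xi(k),r(k))$ is expanded about the minimizer at time $k+1$, the linear term is therefore nonnegative. Together with (14), this gives

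$$J^*(k)\ \ge\ J(S\xi(k),r(k))\ \ge\ J^*(k+1)+\|\xi(k+1)-S\xi(k)\|_G^2.$$

The nonnegative sequence $J^*(k)$ is thus nonincreasing, and its decrements tend to zero. Hence

$$\xi(k+1)=S\xi(k)+\Delta(k),\qquad\|\Delta(k)\|_G\to0.$$

By (14), $S$ maps $\ker G$ into itself. The recursion therefore passes to the quotient by $\ker G$, on which $\|\cdot\|_G$ is a norm. There it is a Schur stable linear system whose input tends to zero, so

$$\|\xi(k)\|_G\to0.\tag{17}$$

*Convergence of the reference.* For every $\xi$ and every $p\ge0$, (14) gives

$$Q_0(Cx_p)^2+\tfrac12R_0v_p^2\le\|S^p\xi\|_G^2\le\|\xi\|_G^2.$$

Set $\beta=\epsilon\sqrt{\min(Q_0,R_0/2)}$. By the last inclusion in (11), every pair with $\|\xi\|_G<\beta$ and $r\in\mathbb I$ satisfies (13).

By (17), $\|\xi(k)\|_G<\beta$ for all large $k$. Fix such a $k$, put $\rho=r^*-r(k)$ and $\nu=(N,0,\dots,0)$, and consider

$$\big(\xi(k)-t\rho\nu,\ r(k)+t\rho\big).$$

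Its nominal state $\bar X_0=x_0+Nr$ does not depend on $t$, so (12a) holds. For small $t\ge0$ it also satisfies (13), by the previous paragraph. Thus (16) applies with $\delta=-\rho\nu$.

Since $r^*$ is the projection of $z_{\rm goal}$ onto $\mathbb I$ and $r(k)\in\mathbb I$, we have $\rho\,(z_{\rm goal}-r^*)\ge0$. Using this, then (16), and then the Cauchy–Schwarz inequality,

$$\sigma\rho^2\ \le\ \sigma\rho\,(z_{\rm goal}-r(k))\ \le\ -\rho\,\nu^TG\xi(k)\ \le\ |\rho|\,\|\nu\|_G\,\|\xi(k)\|_G.$$

Also $Q_0(\bar z(k)-r(k))^2\le\|\xi(k)\|_G^2$ by (8). For all large $k$ it follows that

$$|\bar z(k)-r^*|\le\Big(Q_0^{-1/2}+\frac{\|\nu\|_G}{\sigma}\Big)\|\xi(k)\|_G,$$

and (17) gives claim 2. By (15), the distance in claim 3 is at most $|\bar z(k)-r^*|$, so it also tends to zero. ∎

## References

[1] E. Terzi, L. Fagiano, M. Farina, R. Scattolini. Learning-based predictive control for linear systems: a unitary approach. arXiv:1810.12584, 2018; journal version in *Automatica*, 2019. Numbering and comments refer to the arXiv text.

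[2] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[3] D. Q. Mayne, S. V. Raković, R. Findeisen, F. Allgöwer. Robust output feedback model predictive control of constrained linear systems. *Automatica* 42, 2006.

[4] D. Limon, I. Alvarado, T. Alamo, E. F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. *Automatica* 44, 2008.

[5] R. Soloperto, J. Köhler, F. Allgöwer. A nonlinear MPC scheme for output tracking without terminal ingredients. *IEEE Transactions on Automatic Control* 68, 2023.

[6] M. Köhler, L. Krügel, L. Grüne, M. A. Müller, F. Allgöwer. Transient performance of MPC for tracking. arXiv:2303.10006, 2023.

[7] D. Limon, A. Ferramosca, I. Alvarado, T. Alamo. Model predictive control for setpoint tracking. arXiv:2403.02973, 2024.

[8] J. Berberich, J. Köhler, M. A. Müller, F. Allgöwer. Data-driven tracking MPC for changing setpoints. arXiv:1910.09443, 2019.

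[9] B. Kouvaritakis, J. A. Rossiter, J. Schuurmans. Efficient robust predictive control. *IEEE Transactions on Automatic Control* 45, 2000.

[10] L. Chisci, J. A. Rossiter, G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica* 37, 2001.

[11] E. Garone, I. Kolmanovsky. Command governors with inexact optimization and without invariance. arXiv:2111.10234, 2021.

[12] E. G. Gilbert, C.-J. Ong. Constrained linear systems with hard constraints and disturbances: an extended command governor with large domain of attraction. *Automatica* 47, 2011.

[13] E. G. Gilbert, K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control* 36, 1991.
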